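# A central limit theorem for spans and intersections of random subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Grassmannian distributions $\mathbb G_\Sigma$ are preserved by sums and intersections of independent subspaces of $\mathbb R^m$, much as normal laws are preserved by sums of vectors. We ask whether they are also the limits of these operations. Starting from a law $\mu$ on the lines of $\mathbb R^m$, $m\ge3$, we span hyperplanes by $m-1$ lines, intersect $m-1$ such hyperplanes, and repeat. When the subspaces are drawn by volume sampling, the Grassmannian M-estimate of scatter (GE) $\Sigma$ of $\mu$ is conserved, and the Fisher information per dimension of the span of $r$ lines is shown to be nonincreasing in $r$. We deduce that every $\mu$ with a bounded density converges in total variation to $\mathbb G_\Sigma$, at the optimal rate $3/(m+1)$ per operation. The GE thus plays the part of the covariance in the classical central limit theorem. For independent sampling we obtain the same rate from every elliptical law without an atom at its centre, with no moment or density assumption.

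## 1. Introduction and summary

Observations that are linear subspaces occur in dimension reduction and in signal processing. Their sample space is the **Grassmann manifold** $G(m,r)$ of $r$-dimensional subspaces of $\mathbb R^m$. A basic model for them is the **Grassmannian distribution** $\mathbb G_\Sigma$, the law of the span of $r$ independent $\mathcal N(0,\Sigma)$ vectors. We normalize $\det\Sigma=1$ and write $\sigma_r$ for the uniform law $\mathbb G_{\mathrm{Id}}$ on $G(m,r)$. If the columns of $X$ form a basis of $U$, then (see [Chi])
$$\frac{d\mathbb G_\Sigma}{d\sigma_r}(U)=\left(\frac{\det X^TX}{\det X^T\Sigma^{-1}X}\right)^{m/2}.\tag{1}$$

A **Grassmannian M-estimate of scatter** (GE) of a law $\mathcal P$ on $G(m,r)$ maximizes the $\mathcal P$-mean of the logarithm of (1). For $r=1$ it is Tyler's estimator [Ty], whose geometry was studied in [AMR]. Ciobotaru and Mazza [CM, Sections 5 and 6] treat all $r$. They show that the GEs are the solutions of the **M-equation**
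$$\int \Pr(U,\Sigma)\,d\mathcal P(U)=\frac rm\,\mathrm{Id},\tag{2}$$
where $\Pr(U,\Sigma)$ projects orthogonally onto $U$ for the scalar product $(x|y)_\Sigma=x^T\Sigma^{-1}y$. They also show that exactly one GE exists if $\int\dim(U\cap V)\,d\mathcal P(U)<\frac rm\dim V$ whenever $0\ne V\ne\mathbb R^m$.

One parameter serves for every $r$, and these laws are compatible with the lattice of subspaces. The sum and the intersection of independent Grassmannian subspaces of parameter $\Sigma$, when nontrivial, are again Grassmannian of parameter $\Sigma$, as rotation invariance shows for $\Sigma=\mathrm{Id}$. This suggests a question. *Do repeated spans and intersections drive other laws to a Grassmannian distribution, and which parameter do they select?*

Throughout, $m\ge3$, $d=m-1$, $\mathbb P=G(m,1)$ and $\sigma=\sigma_1$. A law $\mu$ on $\mathbb P$ is called **proper** if it charges no hyperplane. It then has a unique GE $\Sigma$. We consider two ways of drawing $r$ lines, each of law $\mu$, that commute with all linear changes of coordinates. The first is **independent sampling**. The second is **volume sampling**, with joint law
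$$c_r\,\frac{\det\big((x_i|x_j)_\Sigma\big)_{i,j\le r}}{\prod_i(x_i|x_i)_\Sigma}\;d\mu(x_1)\cdots d\mu(x_r),\qquad c_r=\prod_{i=0}^{r-1}\frac m{m-i}.\tag{3}$$
Weights of this kind are familiar in numerical linear algebra and regression [DRVW, DWH], and in determinantal probability [HKPV, KL]. Here they come from the M-equation. On $\Sigma$-unit vectors, (2) says that $m(x|y)_\Sigma$ is a projection kernel in $L^2(\mu)$. Its determinantal process is a random basis of $\mathbb R^m$, and (3) is the law of $r$ members of that basis.

Let $\mu^{[r]}$ be the law of the span under (3). Let $T\mu$ and $T_0\mu$ be the laws of the line $\langle x_1,\dots,x_d\rangle^\perp$ under volume sampling and independent sampling, respectively. The normal line serves only to label a hyperplane. Since $\langle n_1,\dots,n_d\rangle^\perp=\bigcap_i n_i^\perp$, the maps $T^2$ and $T_0^2$ first span hyperplanes and then intersect them. In the projective plane, they take two pairs of points and return the point where the two joining lines meet.

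We know of no earlier limit theorem for these operations. Knight and Meyer [KM] characterized the multivariate Cauchy laws, which are the $\mathbb G_\Sigma$ in an affine chart of $\mathbb P$, by projective invariance. The closest dynamical results concern a different map, the intersection body operator, whose linearization is the same as ours. Fish, Nazarov, Ryabogin and Zvavitch [FNRZ] proved that the ball attracts nearby bodies up to linear maps. Milman, Shabelman and Yehudayoff [MSY] proved that only centred ellipsoids are fixed, up to scale, by the square of that operator. Our global argument is modelled instead on the information-theoretic approach to sums of random variables [Sta, Bla, Bar, ABBN, MB].

Here is an outline. Section 2 shows that volume sampling conserves the GE, so that one may take $\Sigma=\mathrm{Id}$. Section 3 studies the Fisher information $I$. For smooth positive densities, Theorem 3.1 shows that
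$$r\longmapsto \frac{I(\mu^{[r]})}{\dim G(m,r)}\quad\text{is nonincreasing.}$$
This is a counterpart, for spans, of the monotonicity theorem of Artstein, Ball, Barthe and Naor [ABBN]. A lower bound on the loss of information then gives, in the total variation norm,
$$\sum_{k\ge0}\|T^k\mu-\sigma\|^2\le 80\,I(\mu)\big(I(\mu)+2m^2\big).\tag{4}$$

Section 4 analyses both maps near $\sigma$. Section 5 answers the question for volume sampling: by Theorem 5.1, if $\mu$ has a bounded density or finite Fisher information, and $\Sigma$ is its GE, then
$$\|T^{2k}\mu-\mathbb G_\Sigma\|=O\Big(\big(\tfrac3{m+1}\big)^{2k}\Big).$$
The rate is optimal, and no renormalization is needed.

Section 6 turns to independent sampling, which does not conserve the GE. Theorem 6.1 proves convergence at the same rate from every elliptical law without an atom at its centre, and from all nearby proper laws. Convergence from an arbitrary proper law is left open for both schemes. Two technical proofs are deferred to the Appendix.

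## 2. Spans, intersections and the M-equation

We view measures on $\mathbb P$ as even measures on the unit sphere. The unit sphere of a subspace $U$ is $\mathbb S(U)$, its unit Plücker vector is $\pm w_U$, and $P_U$, $P_U^\perp$ are the Euclidean projectors onto $U$, $U^\perp$. The total variation norm $\|\cdot\|$ is normalized to agree with the $L^1$ norm on densities.

If $\mu$ is proper and $a\ne0$ is fixed, then $a,x_1,\dots,x_d$ are almost surely linearly independent. Hence $T_0\mu$ and $T\mu$ are well defined and proper. For invertible $g$, the GE of $g\mu$ is proportional to $g\Sigma g^T$, so
$$(g\mu)^{[r]}=g\,\mu^{[r]},\qquad T(g\mu)=g^{-T}\,T\mu,\qquad T_0(g\mu)=g^{-T}\,T_0\mu.\tag{5}$$
In particular both maps fix $\sigma$. Their squares commute with $g$ and fix every $\mathbb G_\Sigma$.

Call $\mu$ **isotropic** if $\int xx^Td\mu=\mathrm{Id}/m$. This is (2) with $\Sigma=\mathrm{Id}$, and (5) reduces the study of $T$ to this case. The measure (3) then reads $\mathsf P_r=c_r|x_1\wedge\dots\wedge x_r|^2\mu^{\otimes r}$. The first part of the next lemma is the usual chain rule for determinantal processes [HKPV].

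**Lemma 2.1.** *Let $\mu$ be proper and isotropic, and let $1\le r\le d$.*

1. *$\mathsf P_r$ is a probability measure. Under $\mathsf P_{r+1}$, any $r$ of the vectors have law $\mathsf P_r$. Given these vectors, with span $U$, the remaining one has law $\frac m{m-r}|P_U^\perp x|^2d\mu(x)$.*
2. *For every quadratic form $q$ on $\Lambda^r\mathbb R^m$, we have $\int q(w_U)\,d\mu^{[r]}=\int q(w_U)\,d\sigma_r$.*
3. *$\mathrm{Id}$ is a GE of $\mu^{[r]}$, and $T\mu$ is isotropic.*

*Proof.* For $w=x_1\wedge\dots\wedge x_r$ we have $|w\wedge x|=|w|\,|P_U^\perp x|$, and $\int|P_U^\perp x|^2d\mu=(m-r)/m$. This gives part 1 by induction.

The left side of part 2 equals $c_r\int q(x_1\wedge\dots\wedge x_r)\,d\mu^{\otimes r}$. The integrand is a quadratic form in each $x_i$, so $\mu$ can be replaced by $\sigma$. Moreover $\sigma^{[r]}=\sigma_r$ by invariance.

Finally, the choice $q(w)=|a\wedge w|^2$ gives $\int P_U^\perp\,d\mu^{[r]}=\frac{m-r}m\mathrm{Id}$, which proves part 3. ∎

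Suppose that $\mu=f\sigma$. By the linear Blaschke–Petkantschin formula [SW, Theorem 7.2.1], the density of $\mu^{[r]}$ with respect to $\sigma_r$ is
$$f_r(U)=\kappa_r\int_{\mathbb S(U)^r}f(x_1)\cdots f(x_r)\,|x_1\wedge\dots\wedge x_r|^{m-r+2}\,dx_1\cdots dx_r,\tag{6}$$
where $\kappa_r$ is a constant and the $dx_i$ are uniform. Rotating $U$ amounts to rotating $f$. Thus $f_r$ is smooth and positive when $f$ is.

**Example 2.2.** Part 3 fails for independent sampling. Take $m=3$, and let $\mu$ be the law of the line through $(X,1)$, with $X$ uniform on the circle of radius $\sqrt2$. This law is isotropic. The chord through two independent copies of $X$ lies at distance $\sqrt2|\cos\theta|$ from the centre, with $\theta$ uniform. Under $T_0\mu$, the squared last coordinate therefore has mean
$$\mathbb E\,\frac{2\cos^2\theta}{1+2\cos^2\theta}=1-\frac1{\sqrt3}\ne\frac13 .$$

## 3. Fisher information of the span

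Give the skew-symmetric matrices the norm $|K|^2=\frac12\operatorname{tr}K^TK$, and let $(K_a)$ be the orthonormal basis $E_{ij}-E_{ji}$, $i<j$. For a function on $G(m,r)$, put $\partial_a\phi(U)=\frac d{dt}\phi(e^{tK_a}U)|_{t=0}$. The **Fisher information** of $\nu=\phi\,\sigma_r$ is
$$I(\nu)=4\sum_a\int\big(\partial_a\sqrt\phi\big)^2d\sigma_r .$$
For $r=1$ it equals $\int|\nabla\phi|^2/\phi\,d\sigma$. It is convex in $\nu$, and it is invariant under rotations and under $U\mapsto U^\perp$. In particular $I(T\mu)=I(\mu^{[d]})$.

**Theorem 3.1.** *Let $\mu$ be isotropic, with a smooth positive density. Then*
$$\frac{I(\mu^{[r+1]})}{(r+1)(m-r-1)}\le\frac{I(\mu^{[r]})}{r(m-r)}\qquad(1\le r\le m-2),\tag{7}$$
*and*
$$I(\mu)-I(T\mu)\ge\frac{\|\mu-\sigma\|^2}{80\,(I(\mu)+2m^2)}.\tag{8}$$

As for sums [Sta, Bla], the score of the span is a conditional expectation of the scores of its parts. We bound it by a variance drop argument in the manner of Madiman and Barron [MB]. Their argument uses functions that do not depend on one of the variables. Ours uses functions that are *linear* in one of the variables, and the M-equation provides the required centring.

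### 3.1 Scores

Write $I_r=I(\mu^{[r]})$. The **score** of $\mu^{[r]}$ is the skew-symmetric matrix
$$\rho_r(U)=\sum_a\partial_a\log f_r(U)\,K_a ,$$
so that $I_r=\int|\rho_r|^2d\mu^{[r]}$.

For skew-symmetric $K$, let $K^U=P_U^\perp KP_U+P_UKP_U^\perp$. Its norm $|K^U|$ is the Hilbert–Schmidt norm of $P_U^\perp KP_U$. Since $K-K^U$ generates rotations that fix $U$, we have $\rho_r(U)^U=\rho_r(U)$. Let $K$ act on exterior powers as a derivation. Computing in an orthonormal basis adapted to $U$ gives
$$|Kw_U|=|K^U|.\tag{9}$$

Fix $1\le r\le m-2$. Let $(x_0,\dots,x_r)$ have law $\mathsf P_{r+1}$, with expectation $\mathsf E$. Let $W$ be the span of all these vectors, and $U_j$ the span of all but $x_j$. Set
$$\xi=\frac1r\sum_{j=0}^r\rho_r(U_j)^W .$$

**Lemma 3.2.** *We have $\rho_{r+1}(W)=\mathsf E[\xi\mid W]$.*

*Proof.* Replacing $f$ by $f\circ e^{tK_a}$ in (6) replaces $f_r$ by $f_r\circ e^{tK_a}$. Differentiating at $t=0$, for both $r$ and $r+1$, yields
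$$\rho_r(U_j)=\mathsf E\Big[\sum_{i\ne j}\rho_1(x_i)\Bigm|U_j\Big],\qquad \rho_{r+1}(W)=\mathsf E\Big[\sum_i\rho_1(x_i)\Bigm|W\Big].$$
By Lemma 2.1, $x_j$ is conditionally independent of the other vectors given $U_j$. The first identity therefore remains true if we condition on $(U_j,x_j)$, and this pair determines $W$. Conditioning on $W$ and summing over $j$ gives $\sum_j\mathsf E[\rho_r(U_j)\mid W]=r\rho_{r+1}(W)$. Now apply $K\mapsto K^W$. ∎

**Lemma 3.3.** *We have*
$$\mathsf E|\xi|^2\le\frac{(r+1)(m-r-1)}{r(m-r)}\,I_r.$$

*Proof.* We first treat one term. Put $U=U_j$, $B=P_U^\perp\rho_r(U)P_U$ and $y=P_U^\perp x_j$. Then $\rho_r(U)=B-B^T$ and $W=U\oplus\mathbb Ry$, so
$$|\rho_r(U)^W|^2=\|P_W^\perp B\|_{HS}^2=\|B\|_{HS}^2-\frac{|B^Ty|^2}{|y|^2}.$$
Given $U$, the vector $x_j$ has law $\frac m{m-r}|y|^2d\mu$. Isotropy gives $\int|B^Ty|^2d\mu=\|B\|_{HS}^2/m$. Hence
$$\mathsf E\big[\,|\rho_r(U_j)^W|^2\bigm|U_j\big]=\frac{m-r-1}{m-r}\,|\rho_r(U_j)|^2.\tag{10}$$

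To treat the sum, we work in $\mathcal H=L^2(\mu^{\otimes(r+1)};\Lambda^{r+1}\mathbb R^m)$, with the *product* measure. Define
$$\Phi_j=\rho_r(U_j)\,(x_0\wedge\dots\wedge x_r).$$
By (9), the weight in $\mathsf P_{r+1}$ is absorbed into these functions:
$$\mathsf E|\xi|^2=\frac{c_{r+1}}{r^2}\Big\|\sum_j\Phi_j\Big\|_{\mathcal H}^2,\qquad \mathsf E|\rho_r(U_j)^W|^2=c_{r+1}\|\Phi_j\|_{\mathcal H}^2.\tag{11}$$
Let $E_i$ act on the variable $x_i$ as the orthogonal projection of $L^2(\mu)$ onto the linear functions. These projections commute. Since $U_j$ does not involve $x_j$, we have $E_j\Phi_j=\Phi_j$.

We claim that $E_0\cdots E_r\Phi_j=0$. This means that $\Phi_j$ is orthogonal to every multilinear map $\Psi$. As $\Phi_j$ is alternating in the $x_i$ with $i\ne j$, we may antisymmetrize $\Psi$ in these variables. For fixed $x_j$, the map $\Psi$ is then linear in $w=\bigwedge_{i\ne j}x_i$, and so
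$$\langle\Phi_j,\Psi\rangle=\sum_a\partial_a\log f_r(U_j)\,q_a(w)$$
for some quadratic forms $q_a$ depending on $x_j$. The integral of the $a$-th term over the $x_i$, $i\ne j$, is
$$c_r^{-1}\int(\partial_af_r)\,q_a(w_U)\,d\sigma_r=-c_r^{-1}\int\partial_a\big[q_a(w_U)\big]\,d\mu^{[r]}.$$
The last integrand is again a quadratic form in $w_U$. By Lemma 2.1 we may replace $\mu^{[r]}$ by $\sigma_r$, and the integral then vanishes by invariance. The claim follows.

For $A\subset\{0,\dots,r\}$, let $E_A=\prod_{i\in A}(1-E_i)\prod_{i\notin A}E_i$. These projections are mutually orthogonal and add up to the identity. We have shown that $E_A\Phi_j=0$ if $j\in A$ or $A=\emptyset$. For each $A$, at most $r$ of the vectors $E_A\Phi_j$ are therefore nonzero. By Cauchy–Schwarz,
$$\Big\|\sum_j\Phi_j\Big\|_{\mathcal H}^2=\sum_A\Big\|\sum_jE_A\Phi_j\Big\|_{\mathcal H}^2\le r\sum_j\|\Phi_j\|_{\mathcal H}^2 .$$
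Together with (10) and (11), this proves the lemma. ∎

### 3.2 The information lost in the first step

**Lemma 3.4.** *For $r=1$, the quantity $\Delta=\mathsf E\big|\xi-\mathsf E[\xi\mid W]\big|^2$ satisfies*
$$\Delta\ge\frac{\|\mu-\sigma\|^2}{4\pi^2(I_1+2m^2)}.$$

*Proof.* Write $(x,y)=(x_0,x_1)$ and $s=\nabla\log f$. Then $\rho_1(x)=s(x)x^T-xs(x)^T$. Its block from $W$ to $W^\perp$ is $b(x)x^T$, where $b(x)=P_W^\perp s(x)$.

Given $(W,y)$, formula (6) shows that $x$ has a density $p$ on the circle $\mathbb S(W)$ proportional to $f(x)|x\wedge y|^m$. Let $x'$ be a conditionally independent copy of $x$, and put
$$H=\min_{z\in\mathbb S(W)}\mathsf E\big[\,|z\wedge x'|^2\bigm|W,y\big]\in(0,\tfrac12].$$
Conditioning on $y$ as well as $W$ can only reduce the mean conditional variance. Hence
$$\Delta\ge\tfrac12\mathsf E\|b(x)x^T-b(x')x'^T\|_{HS}^2\ge\tfrac12\mathsf E\big[|b(x)|^2|x\wedge x'|^2\big]\ge\tfrac12\mathsf E\big[|b(x)|^2H\big].\tag{12}$$
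For the middle inequality, apply the matrix to a unit vector of $W$ orthogonal to $x'$.

Next we bound $1/H$. Measure the angle $\theta$ from a minimizing $z$, and let $J=\int p'^2/p\,d\theta$. Integration by parts gives
$$0\le1-2H=\int p\cos2\theta\,d\theta=-\int p'\sin\theta\cos\theta\,d\theta\le\sqrt{HJ}.$$
Squaring shows that $1/H\le4+J$. Moreover $|p'/p|\le|s(x)|+m/|x\wedge y|$, and $\mathsf E|x\wedge y|^{-2}=c_2\le3/2$. Thus $\mathsf EJ\le2I_1+3m^2$, and
$$\mathsf E[1/H]\le2(I_1+2m^2).\tag{13}$$

Finally, $|b(x)|\le|s(x)|$, while (10) gives $\mathsf E[\,|b(x)|^2\mid x]\ge\frac12|s(x)|^2$. It follows that
$$\mathsf E|b(x)|\ge\frac12\int|\nabla f|\,d\sigma\ge\frac1\pi\|\mu-\sigma\|.\tag{14}$$
For the last step, join two independent uniform points of $\mathbb P$ by their shortest geodesic. Its length is at most $\pi/2$, and the point at any fixed fraction of its length is uniform. So $\int|f-1|\,d\sigma\le\frac\pi2\int|\nabla f|\,d\sigma$.

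By Cauchy–Schwarz, $(\mathsf E|b|)^2\le\mathsf E[|b|^2H]\;\mathsf E[1/H]$. Substituting (12)–(14) completes the proof. ∎

*Proof of Theorem 3.1.* Lemma 3.2 gives $I_{r+1}=\mathsf E|\xi|^2-\mathsf E|\xi-\mathsf E[\xi\mid W]|^2$. Inequality (7) now follows from Lemma 3.3. Keeping the variance term when $r=1$, we get
$$\frac{I(T\mu)}{m-1}\le\frac{I_2}{2(m-2)}\le\frac{I_1}{m-1}-\frac\Delta{2(m-2)}.$$
Thus $I(\mu)-I(T\mu)\ge\Delta/2$. Since $8\pi^2<80$, Lemma 3.4 gives (8). ∎

**Corollary 3.5.** *Inequality (4) holds for every isotropic law with finite Fisher information.*

*Proof.* For a smooth positive density, sum (8) along the orbit and use $I(T^k\mu)\le I(\mu)$. In general, average the rotations of $\mu$ against the heat kernel of $\mathrm{SO}(m)$ at time $t$. The resulting laws are isotropic, have smooth positive densities, and have Fisher information at most $I(\mu)$. They tend to $\mu$ in norm as $t\to0$. On isotropic laws $T$ is Lipschitz with constant $d\,c_d$, so each partial sum in (4) passes to the limit. ∎

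## 4. Behaviour near a Grassmannian distribution

In this section, $\mathcal T$ is either $T_0$ acting on all proper laws, or $T$ acting on isotropic proper laws. Constants depend only on $m$. We set
$$\lambda=\frac3{m+1},\qquad\lambda_*=\frac{15}{(m+1)(m+3)},\qquad\text{so that}\quad\lambda^2<\lambda_*<\lambda<1.$$
Following the idea of [FNRZ], we linearize and then absorb the harmonics of degree two into a change of coordinates.

In both cases, $\mathcal T\mu$ is the value at $(\mu,\dots,\mu)$ of a symmetric $d$-linear map that is bounded in total variation. Its value at $(\nu,\sigma,\dots,\sigma)$ is the **Funk transform** $R\nu$, the $\nu$-mixture of the uniform laws on the spheres $\mathbb S(x^\perp)$. Indeed, for fixed $x_1$, the resulting measure has mass one, lives on $\mathbb S(x_1^\perp)$, and is invariant under the stabilizer of $x_1$. With $L=dR$, we obtain
$$\mathcal T(\sigma+\delta)=\sigma+L\delta+O(\|\delta\|^2).\tag{15}$$
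Let $\Pi_l\delta$ denote the component of $\delta$ in the spherical harmonics of degree $l$.

**Lemma 4.1.** *If $\delta$ is a signed measure on $\mathbb P$ of total mass zero, then for all $k\ge0$,*
$$\|L^k\delta-(-1)^k\Pi_2\delta-\lambda^k\Pi_4\delta\|\le C\lambda_*^k\|\delta\|.$$

*Proof.* By the classical formula for the Funk multipliers [Gro, Section 3.4], $L$ multiplies harmonics of degree $2j\ge2$ by
$$\lambda_{2j}=(-1)^j\prod_{i=2}^j\frac{2i-1}{m+2i-3}.\tag{16}$$
The first three values are $-1$, $\lambda$ and $-\lambda_*$. The moduli decrease and are $O(j^{-1/2})$. We also have $\|\Pi_{2j}\delta\|\le Cj^m\|\delta\|$. For $k\ge2m+4$, the harmonic expansion of $L^k\delta$ therefore converges absolutely, and $\sum_{j\ge3}j^m|\lambda_{2j}|^k\le C\lambda_*^k$. Smaller $k$ only affect the constant. ∎

**Proposition 4.2.** *There is $\varepsilon>0$ such that the following holds whenever $\eta:=\|\mu-\sigma\|\le\varepsilon$.*

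1. *$\mathcal T^{2k}\mu$ converges in norm to some $\mathbb G_\Sigma$. If $\mathcal T=T$, then $\Sigma=\mathrm{Id}$.*
2. *If $\Sigma=\mathrm{Id}$, then $\|\Pi_2\mu\|\le C\eta^2$, and there is a spherical harmonic $h$ of degree four such that*
$$\|\mathcal T^k\mu-(1+\lambda^kh)\sigma\|\le C\eta\lambda_*^k,\qquad\|h\sigma-\Pi_4\mu\|\le C\eta^2.$$

*Proof.* (1) Fix an even $N$ such that $\|L^N\delta-\Pi_2\delta\|\le\frac14\|\delta\|$ for all $\delta$ of mass zero. Write $\Pi_2\mu=(x^TAx)\sigma$, where $A$ is symmetric, traceless and $O(\eta)$. Put $g_0=e^{A/m}$. By (1), $g_0\sigma=\sigma+\Pi_2\mu+O(\eta^2)$. Iterating (15) shows that $\mu_1=g_0^{-1}\mathcal T^N\mu$ satisfies
$$\|\mu_1-\sigma\|=\|\mathcal T^N\mu-g_0\sigma\|\le\tfrac14\eta+C\eta^2\le\tfrac12\eta$$
if $\varepsilon$ is small.

Repeat the construction. We obtain laws $\mu_l$ and matrices $g_l$ with $\|\mu_l-\sigma\|\le2^{-l}\eta$ and $g_l=\mathrm{Id}+O(2^{-l}\eta)$. By (5), $\mathcal T^{Nl}\mu=g_0\cdots g_{l-1}\mu_l$. The products converge to some $g$ of determinant one, and $\|\mathcal T^{Nl}\mu-g\sigma\|\le C2^{-l}\eta$. The remaining even iterates are controlled because $\mathcal T^2$ is Lipschitz and fixes $g\sigma$. When $\mathcal T=T$, isotropy makes every $A$ vanish, so $g=\mathrm{Id}$.

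(2) Let $\delta_k=\mathcal T^k\mu-\sigma$. The proof of part 1 gives
$$\|\delta_k\|\le C\eta\,\theta^k\tag{17}$$
with $\theta=2^{-1/N}$. The measures $Q_k=\delta_{k+1}-L\delta_k$ have mass zero and norm at most $C\eta^2\theta^{2k}$. Since $\lambda_2=-1$ and $\delta_k\to0$,
$$\Pi_2\delta_k=\sum_{l\ge k}(-1)^{l-k}\Pi_2Q_l=O(\eta^2\theta^{2k}).$$
The case $k=0$ is the first assertion. The other components satisfy
$$(1-\Pi_2)\delta_k=L^k(1-\Pi_2)\delta_0+\sum_{l<k}L^{k-1-l}(1-\Pi_2)Q_l .$$
By Lemma 4.1, these two identities improve (17): we may replace $\theta$ by any number larger than $\max(\lambda,\theta^2)$. After finitely many such steps, $\theta^2<\lambda_*$. The same identities then give the expansion, with
$$h\sigma=\Pi_4\delta_0+\sum_{l\ge0}\lambda^{-1-l}\Pi_4Q_l .\qquad∎$$

## 5. The central limit theorem

**Theorem 5.1.** *Let $\mu$ be a law on $\mathbb P$ with a bounded density or with finite Fisher information, and let $\Sigma$ be its GE. Then, on $G(m,r)$,*
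$$\big\|(T^{2k}\mu)^{[r]}-\mathbb G_\Sigma\big\|=O(\lambda^{2k})\qquad(1\le r\le m-1).$$
*In particular $T^{2k}\mu\to\mathbb G_\Sigma$ on $\mathbb P$. If $\Sigma=\mathrm{Id}$, there is a spherical harmonic $h$ of degree four such that*
$$\|T^k\mu-(1+\lambda^kh)\sigma\|=O(\lambda_*^k).$$
*Some smooth laws have $h\ne0$, so the rate $\lambda=3/(m+1)$ cannot be improved.*

Bounded densities are reduced to finite Fisher information by a smoothing property. Iterated intersection bodies have a similar one [FNRZ].

**Lemma 5.2.** *There is $k_0=k_0(m)$ such that $I(T^{k_0}\mu)<\infty$ for every isotropic law $\mu$ with a bounded density.*

*Proof.* See Section 7.1. ∎

*Proof of Theorem 5.1.* Both hypotheses are preserved by linear changes of coordinates, so by (5) we may take $\Sigma=\mathrm{Id}$. By Lemma 5.2 and Corollary 3.5, some iterate of $\mu$ lies within $\varepsilon$ of $\sigma$. Proposition 4.2, applied to this iterate, gives the expansion. The statement for general $r$ follows from the bound $\|\nu^{[r]}-\sigma_r\|\le rc_r\|\nu-\sigma\|$ for isotropic $\nu$.

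For sharpness, let $Y\ne0$ be a harmonic of degree four. For small $t\ne0$, the law $(1+tY)\sigma$ is isotropic, and Proposition 4.2 gives $h=tY+O(t^2)\ne0$. ∎

**Corollary 5.3.** *Among laws with a bounded density or finite Fisher information, the periodic points of $T$ are exactly the Grassmannian distributions.*

**Remark 5.4.** Some hypothesis on $\mu$ is necessary. The uniform law on the $m$ coordinate axes is isotropic, and volume sampling with $\Sigma=\mathrm{Id}$ reproduces it at every step. This law falls under the limit case of [CM, Section 6], where the GE is not unique.

## 6. Independent sampling

Identify $X\in\mathbb R^d$ with the line through $(X,1)$. Then $\sigma$ becomes the standard multivariate Cauchy law, with density proportional to $(1+|X|^2)^{-m/2}$.

**Theorem 6.1.** *Let $\mu$ be the law of $a+BY$, where $a\in\mathbb R^d$, $B$ is invertible, and $Y$ is spherically symmetric and almost surely nonzero. Then*
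$$\|T_0^{2k}\mu-\mathbb G_\Sigma\|=O(\lambda^{2k}),$$
*where $\mathbb G_\Sigma$ is the law of $a+cBY_0$ for some $c>0$ and a standard Cauchy vector $Y_0$. Every proper law sufficiently close to $\mu$ in total variation also converges to a Grassmannian distribution at this rate.*

An order between laws takes the place of Fisher information. We trap the orbit between two convergent orbits and then close the gap, in the spirit of the squeezing method for travelling fronts [FM].

Let $\mathcal A$ be the set of spherically symmetric laws on $\mathbb R^d\setminus\{0\}$, all of which are proper. For $\nu\in\mathcal A$, put $F_\nu(t)=\nu(|X|\le t)$, and write $\nu\preceq\nu'$ if $F_\nu\ge F_{\nu'}$. Let $\gamma_c$ be the law of $cY_0$. The $\gamma_c$ are the only Grassmannian distributions in $\mathcal A$.

For independent $X_1,\dots,X_d$ of law $\nu$, the measure $T_0\nu$ is the law of the solution $Z$ of
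$$\langle Z,X_i\rangle=-1\qquad(1\le i\le d).\tag{18}$$
In particular, $T_0$ preserves $\mathcal A$.

**Lemma 6.2.** *On $\mathcal A$, the map $T_0$ reverses the order, and so $T_0^2$ preserves it.*

*Proof.* Write $X_1=-su$, with $s>0$ fixed and $u$ uniform on the unit sphere of $\mathbb R^d$. Fix $t>0$ and linearly independent $X_2,\dots,X_d$. We show that the probability of $|Z|\le t$ is nondecreasing in $s$. The lemma follows by changing the laws of the $X_i$ one at a time.

The equations (18) with $i\ge2$ define an affine line that avoids the origin. If this line misses the open ball of radius $t$, the probability is zero for every $s$. Otherwise the line meets the boundary of the ball at two points $v,v'$. Up to a null set, $|Z|\le t$ then holds when exactly one of $\langle u,v\rangle$ and $\langle u,v'\rangle$ exceeds $1/s$.

Project $u$ onto the plane spanned by $v$ and $v'$. The projection has a length $\tau$ and an independent uniform angle. Given $\tau$, the two inequalities describe two arcs of length $2\alpha$, where
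$$\alpha=\arccos\min\{1,1/(st\tau)\}\le\pi/2.$$
The distance between their midpoints is the angle $\beta<\pi$ between $v$ and $v'$. Their symmetric difference has length $2\min(2\alpha,\beta)$. The probability is therefore $\pi^{-1}\mathbb E\min(2\alpha,\beta)$, which is nondecreasing in $s$. ∎

**Lemma 6.3.** *If $\nu_n,\nu\in\mathcal A$ and $\nu_n\to\nu$ weakly, then $\|T_0\nu_n-T_0\nu\|\to0$.*

*Proof.* See Section 7.2. ∎

*Proof of Theorem 6.1.* By (5) we may assume that $\mu\in\mathcal A$. Orbits are taken under $T_0^2$.

We first trap the orbit. Fix a small $\eta\le\varepsilon/4$. Choose $t_0$ with $F_\mu(t_0)>1-\eta$, and then $c$ with $F_{\gamma_c}(t_0)<\eta$. Define $\mu^+\in\mathcal A$ by $F_{\mu^+}=\min(F_\mu,F_{\gamma_c})$. This function agrees with $F_{\gamma_c}$ wherever $\eta\le F_{\gamma_c}\le1-\eta$, so $\|\mu^+-\gamma_c\|\le4\eta$. By Proposition 4.2 and scaling, the orbit of $\mu^+$ converges to some $\gamma_{c_+}$. Using a maximum and a small $c$, we construct in the same way a law $\mu^-$ whose orbit converges to some $\gamma_{c_-}$.

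Since $\mu^-\preceq\mu\preceq\mu^+$, Lemma 6.2 shows that the orbit of $\mu$ is tight in $\mathbb R^d\setminus\{0\}$. Its set $\Omega$ of weak limit points is a nonempty compact subset of $\mathcal A$, lying between $\gamma_{c_-}$ and $\gamma_{c_+}$. By Lemma 6.3, $T_0^2\Omega\subset\Omega$. By compactness, there is a least $c>0$ such that some $\nu\in\Omega$ satisfies $\nu\preceq\gamma_c$. After scaling we have $c=1$, that is, $\gamma_c=\sigma$.

We claim that $\nu=\sigma$. If not, right-continuity gives an interval in $(0,\infty)$ on which $F_\nu-F_\sigma$ is bounded below by a positive constant. Let $\chi\ge0$ be a nonzero smooth function with compact support in that interval. For small $\eta>0$, the function $F_\sigma+\eta\chi$ defines a law $\nu_\eta\in\mathcal A$ with
$$\nu\preceq\nu_\eta\preceq\sigma,\qquad\|\nu_\eta-\sigma\|=O(\eta).$$
By Proposition 4.2 and Lemma 6.2, its orbit converges to some $\gamma_{c'}$ with $c'\le1$.

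The squared last coordinate of the unit vector along $(X,1)$ is $1/(1+|X|^2)$. Its integral against $\nu_\eta-\sigma$ equals
$$\eta\int_0^\infty\frac{\chi'(t)}{1+t^2}\,dt=\eta\int_0^\infty\frac{2t\chi(t)}{(1+t^2)^2}\,dt ,$$
a positive multiple of $\eta$. For small $\eta$, this is incompatible with the bound $\|\Pi_2\nu_\eta\|=O(\eta^2)$ that Proposition 4.2 would give if $c'=1$. Hence $c'<1$. But any limit point of the orbit of $\nu$ belongs to $\Omega$ and is $\preceq\gamma_{c'}$. This contradicts the choice of $c$, and proves the claim.

Thus $\sigma\in\Omega$. By Lemma 6.3, a subsequence of the orbit of $\mu$ tends to $\sigma$ in norm. Proposition 4.2 then gives convergence of the whole orbit, at the stated rate.

Finally, fix $k$ with $\|T_0^{2k}\mu-\sigma\|<\varepsilon$. Since $T_0$ is Lipschitz, the same inequality holds for all proper laws near $\mu$, so their orbits converge. To obtain the rate, move the limit to $\sigma$ by (5), and apply Proposition 4.2 to a late iterate. ∎

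## 7. Appendix

### 7.1 Proof of Lemma 5.2

Write $T(\phi_1,\dots,\phi_d)$ for the multilinear operator on even functions given by (6), with $r=d$ and $U=n^\perp$. Its kernel $\omega=|x_1\wedge\dots\wedge x_d|^3$ is Lipschitz and bounded by one. Hence
$$\|T(\phi_1,\dots,\phi_d)\|_p\le C\|\phi_1\|_p\prod_{i\ge2}\|\phi_i\|_\infty\qquad(p=2,\infty).\tag{19}$$

Let $V_j$ multiply harmonics of degree $l$ by $\psi(l/2^j)$, where $0\le\psi\le1$ is smooth, equals one on $[0,1]$, and vanishes on $[2,\infty)$. We use two standard facts [DX, Chapters 2 and 4]. The $V_j$ are uniformly bounded on $L^\infty$, and $\|\phi-V_j\phi\|_\infty\le C2^{-j}\operatorname{Lip}\phi$.

*A gain at high frequency.* Put $\beta=1/(4m+2)$. Suppose that $\phi_1$ contains only degrees at least $2^j$. We claim that
$$\|T(\phi_1,\dots,\phi_d)\|_2\le C2^{-\beta j}\|\phi_1\|_2\prod_{i\ge2}\|\phi_i\|_\infty.\tag{20}$$
By (19) we may assume $j\ge2$. Let $l=\lfloor\beta j\rfloor\le j-2$. Applying $V_l$ to the first variable of $\omega$ gives
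$$\omega=\sum_\alpha Y_\alpha(x_1)\,b_\alpha(x_2,\dots,x_d)+O(2^{-l}).$$
Here the $Y_\alpha$ are orthonormal even harmonics of degree at most $2^{l+1}$, with $|b_\alpha|\le1$ and $\sum_\alpha\|Y_\alpha\|_\infty\le C2^{2ml}$. Therefore
$$|T(\phi_1,\dots,\phi_d)|\le C\Big(\sum_\alpha|R(Y_\alpha\phi_1)|+2^{-l}R|\phi_1|\Big)\prod_{i\ge2}\|\phi_i\|_\infty .$$
Each $Y_\alpha\phi_1$ contains only degrees at least $2^{j-1}$. By (16), the expression in parentheses has $L^2$ norm at most $C(2^{2ml-j/2}+2^{-l})\|\phi_1\|_2$. This proves (20).

*Iteration.* Suppose that $f$ is bounded and that $\|f-V_jf\|_2=O(2^{-sj})$ for some $s\ge0$. The second condition always holds with $s=0$. Write $Tf=T(f,\dots,f)$. By (19), we have in $L^2$
$$Tf=T(V_0f)+\sum_{j\ge0}u_j,\qquad u_j=T(V_{j+1}f)-T(V_jf).$$
Each $u_j$ is a sum of $d$ terms. In each term, one argument is $(V_{j+1}-V_j)f$ and the others are $V_jf$ or $V_{j+1}f$.

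Since $T$ commutes with rotations, the derivatives $\partial_a$ distribute over its arguments by the Leibniz rule. They preserve each harmonic degree. By Bernstein's inequality, they have norm at most $2^{j+2}$ on polynomials of degree at most $2^{j+2}$, both in $L^2$ and in $L^\infty$. So $T(V_0f)$ is smooth, and (20) gives, for every integer $N\ge0$,
$$\|u_j\|_{H^N}=O\big(2^{(N-s-\beta)j}\big).$$
Taking $N>s+\beta$, we obtain
$$\|Tf-V_lTf\|_2\le C\sum_{j\ge0}\min\{1,2^{(j-l)N}\}\,2^{-(s+\beta)j}=O\big(2^{-(s+\beta)l}\big).$$
Also, $Tf$ is bounded by (19). Thus each application of $T$ increases $s$ by $\beta$.

Once $k\beta>2+d/2$, the Sobolev embedding shows that $\phi=T^kf$ is of class $C^2$. A nonnegative $C^2$ function satisfies $|\nabla\phi|^2\le2\phi\,\|\operatorname{Hess}\phi\|_\infty$, by Taylor's formula along geodesics. Its Fisher information is therefore finite. ∎

### 7.2 Proof of Lemma 6.3

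For $s\in(0,\infty)^d$, let $Z_s(u)$ solve $\langle Z,u_i\rangle=1/s_i$, where $u_1,\dots,u_d$ are independent uniform unit vectors of $\mathbb R^d$. Let $M_s$ be its law. We show that $s\mapsto M_s$ is continuous in total variation.

Where the $u_i$ are linearly independent, $Z_s(u)$ is smooth in $(s,u)$. For fixed $s$, we have $\langle dZ,u_i\rangle=-\langle Z,du_i\rangle$. Hence $Z_s$ is a submersion unless some $u_i$ is parallel to $Z$. In that case $\langle u_i,u_j\rangle=s_i/s_j$ for $j\ne i$, which has probability zero.

Fix $s^0$. Near a point where $Z_{s^0}$ is a submersion, complete it to a coordinate system $(Z_{s^0},v)$. On a smaller neighbourhood, $(Z_s,v)$ is also a coordinate system for all $s$ near $s^0$. Take a continuous density with compact support in that neighbourhood. By the change of variables formula, its image under $(Z_s,v)$, and hence under $Z_s$, depends continuously on $s$ in $L^1$. Finitely many such pieces carry all but an arbitrarily small part of the law of $u$. This proves continuity at $s^0$.

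Now $T_0\nu=\mathbb E\,M_{(|X_1|,\dots,|X_d|)}$. By Skorokhod's representation, we can couple the radii so that those for $\nu_n$ converge almost surely to those for $\nu$. Dominated convergence gives $\|T_0\nu_n-T_0\nu\|\to0$. ∎
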